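# Learning Unions of Slanted Rectangles: Queries versus Hypothesis Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Homer learn unions of $k$ axis-parallel rectangles in $\{1,\dots,n\}^2$ with equivalence and membership queries, and propose this as a step towards unions of intersections of halfplanes. We determine how far such a result can go when the rectangles may be rotated. Let $k\le s\le k^2$ and $n\ge k^2s$. A learner whose hypotheses are unions of $s$ convex sets needs $\Omega\big(k^3/(s\log^4(2s/k))\big)$ equivalence and membership queries. With $\log k$ in place of $\log(2s/k)$, this holds even if all the rectangles cross a known vertical line. Conversely, if $s$ is at least a large constant times $k\log^2k$, then $O((k^3/s)\log k\log n)$ equivalence queries with unions of $s$ triangles suffice. In this range, and for $n$ polynomial in $k$, the hardest set of $c$ known orientations costs $k\cdot\min\{c,k^2/s\}$ queries, up to polylogarithmic factors. All bounds count queries, not computation steps.

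## 1 Introduction

An exact learner for unions of geometric objects has two natural costs: the number of queries it asks and the number of objects in its hypotheses. One would like both to be close to the number $k$ of objects in the target. In the pac-model with fixed accuracy, greedy covering keeps the sample size and the hypothesis size nearly linear in $k$ for planar rectangles of any orientations [BEHW]. We show that in exact learning the orientations matter.

Chen and Homer [CH] studied axis-parallel rectangles. They call a union of rectangles a *tree* if all the rectangles can be attached to one vertical line, the *trunk*. Given the trunk, they learn a tree with $O(k\log n)$ queries and hypotheses of $4k-2$ rectangles. They learn an arbitrary union with $O(k^3\log n)$ queries and $8k^2-2$ rectangles.

Both costs were later reduced. Bshouty, Goldberg, Goldman and Mathias [BGGM] use $O(k\log k)$ rectangles and polynomially many queries, and they also treat halfspaces with known slopes. Maass and Warmuth [MW] reach the optimal $O(k\log n)$ counterexamples, with threshold gates as hypotheses. Bshouty and Burroughs [BB] relate the running time of proper learning to that of finding minimum covers.

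For arbitrary slopes, Ben-David, Bshouty and Kushilevitz [BBK] give a polynomial time algorithm in every fixed dimension. If all hypotheses are allowed, the halving algorithm [L] learns $k$ rotated rectangles with $O(k\log n)$ queries. The closest earlier lower bound we know is due to Maass and Turán [MT]: one rotated rectangle requires $\Omega(n)$ equivalence queries if each hypothesis must be a single rectangle. That bound does not apply to larger hypotheses such as those of [CH]. Lower bounds that allow larger hypotheses are known for DNF formulas [HR], where the dimension grows.

In section 3 we prove such a bound in the plane. For $k\le s\le k^2$ and $n\ge k^2s$, hypotheses made of $s$ convex sets force $\Omega(k^3/(s\log^4k))$ queries, already for trees with a known trunk and slanted branches. For $n=k^4$, each half of the tree theorem of [CH] then excludes the other:

- Hypotheses of $4k-2$ convex sets require $\Omega(k^2/\log^4k)$ queries. For general unions of rotated rectangles they require $\Omega(k^2)$.
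- A learner with $O(k\log n)$ queries requires $\Omega(k^2/\log^5k)$ convex sets.

In section 4 we match the lower bound up to powers of $\log k$ and one factor $\log n$, for $s$ at least a large constant times $k\log^2k$. The algorithm needs no membership queries. Both bounds also track the number $c$ of orientations. For the class of [CH], where $c=1$, the algorithm uses $O(k\log k\log n)$ queries and $O(k\log^2k)$ rectangles. So both exponents of [CH] can be lowered to 1 at once for their class, while for rotated rectangles the two exponents must add up to at least 3.

Several ingredients are borrowed. The lower bound starts from Elekes' grid of points and lines [E], which is extremal for the Szemerédi–Trotter theorem [ST]. Its counterexamples are uninformative in the sense of Angluin's approximate fingerprints [A]. The main additional step is to hide the grid so that membership queries are uninformative too. The algorithm combines Littlestone's Winnow updates [L] with covering by $\varepsilon$-nets, as in [BG]. Its analysis uses incidence bounds in the style of Chan and Har-Peled [CHP], which we prove in the form we need.

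## 2 Preliminaries

The domain is $X=\{1,\dots,n\}^2$, and $\log$ denotes the binary logarithm. A learner must identify an unknown target $C\subseteq X$ from a known class $\mathbf C$. A membership query asks whether a point belongs to $C$. An equivalence query proposes a hypothesis $H$. The environment answers "yes" if $H=C$. Otherwise it chooses a positive counterexample (PCE) in $C-H$ or a negative counterexample (NCE) in $H-C$.

Let $RECT_n$, $TRI_n$ and $CONV_n$ consist of the intersections of $X$ with closed rectangles of any orientation, with closed triangles, and with convex sets, respectively. For a class $\mathbf B$, let U-$k$-$\mathbf B$ be the class of unions of at most $k$ members of $\mathbf B$. We write $Q_s(\mathbf C)$ for the least worst-case number of equivalence and membership queries with which $\mathbf C$ can be learned using hypotheses from U-$s$-$CONV_n$.

The *orientation* of a rectangle is the pair of directions of its sides. For a set $\Theta$ of orientations, $RECT_n(\Theta)$ is the corresponding subclass of $RECT_n$. Let $\Theta_c$ consist of the axis-parallel orientation and the orientations of the vectors $(a,1)$, $1\le a\le c-1$.

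A *slanted tree* is a union of rectangles each of which contains a point of $X$ on the trunk $x=\lceil n/2\rceil$. Let $TREE_{n,k}(\Theta)$ be the class of slanted trees made of at most $k$ members of $RECT_n(\Theta)$. For $\Theta=\Theta_1$ these are exactly the trees of [CH] with this trunk.

**Proposition 2.1** *If $n,s\ge k$, then $Q_s(TREE_{n,k}(\Theta_1))\ge k$.*

**Proof.** Every union of some of the first $k$ rows is a tree. While one of these rows is undecided, the environment can answer any query by deciding at most one more row. For an equivalence query, it decides a new row so that a point of that row is a counterexample. After $k-1$ queries, at least two targets remain. □

Section 4 uses two standard theorems.

**Cutting lemma** [CF]. *There is a constant $C_0\ge1$ with the following property. Given $N$ lines, counted with multiplicity, and a real $\rho\ge1$, any bounded region can be covered by at most $C_0\rho^2$ closed triangles, the interior of each being met by at most $N/\rho$ of the lines.*

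**$\varepsilon$-net theorem** [HW]. *Given a finite set system of bounded VC-dimension, a probability distribution on its ground set and $0<\varepsilon\le1$, there are $O(\varepsilon^{-1}\log(2/\varepsilon))$ elements that meet every set of probability at least $\varepsilon$.*

## 3 Learning Trees with Slanted Branches

We construct about $k^3/s$ possible branches, about $k$ of which are put into the target at random. The branches meet in about $2s$ small sets, called beads, which always belong to the target. A hypothesis that covers the beads with $s$ convex sets must join two of them, and this amounts to guessing a single branch.

A membership query at another crossing could test many branches at once. We prevent this by covering those crossings with a few known rectangles.

Fix positive integers $h,m,r,w$ with $rm\le h\le w$ and $n\ge300h^2w$. Put $D=10hw$. Move the origin to $(\lceil n/2\rceil,\lceil n/2\rceil)$, so that the trunk is $x=0$, and write $u=x-y$. We define the following sets.

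- The *slits* are the rows $y=iD$ and $y=iD+3w$, for $1\le i\le m$. The other rows of $X$ form $2m+1$ axis-parallel rectangles, the *bars*.
- The *branches* are the $2rh$ strips
$$S_{a,b}=\{(x,y):|x-ay-bD|\le w\},\qquad 1\le a\le r,\quad 1\le b\le2h.$$
- The two *curtains* are the strips $0\le u\le(h+\frac12)D$ and $(2h+\frac12)D\le u\le(3h+1)D$.
- The *beads* are the $mh$ sets
$$B_{i,j}=\{(x,y)\in X: y=iD,\ |u-jD|\le w\},\qquad 1\le i\le m,\quad h<j\le2h.$$

We replace each strip by the smallest rectangle parallel to it that contains its part in $\{x\ge0,\ y\le(m+1)D\}$. This does not change its intersection with the slits. That part lies within distance $8hD$ of the origin, so the rectangle lies within distance $12hD$ and fits inside the domain. Every bar, curtain and branch contains a grid point of the trunk; for branches this follows from $a\le w$.

Let $K$ be the set of points of $X$ that lie in a bar, a curtain or a bead.

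**Lemma 3.1**

1. *Every bead is contained in exactly $r$ branches, and every branch contains at most $m$ beads.*
2. *Every point of $X-K$ lies in at most one branch.*
3. *Suppose that a convex set $G$ contains two points from each of two different beads. Then $G$ contains a point $z\in X-K$ such that any branch through $z$ contains one of these two beads.*

**Proof.** Fix a branch $S_{a,b}$ and an index $i$, and put $j=b+(a-1)i$, so that $1\le j\le3h$. The branch meets the two slits of index $i$ in the intervals
$$|u-jD|\le w\ \text{ on } y=iD,\qquad |u-jD-3(a-1)w|\le w\ \text{ on } y=iD+3w. \tag{1}$$
On both intervals $|u-jD|\le3hw<D/2$. In particular, both lie in a curtain if $j\le h$ or $j>2h$.

The branch contains $B_{i,j}$ exactly when $b=j-(a-1)i$. For a given bead, this value lies between $1$ and $2h$ for each of the $r$ choices of $a$. A given branch contains at most one bead for each $i$. This proves part 1.

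On a slit $y=iD$, every grid point of a branch lies in a bead or a curtain. On a slit $y=iD+3w$, the intervals (1) for different pairs $(j,a)$ are disjoint, and $(j,a)$ determines $b$. All other rows lie in bars. This proves part 2.

For part 3, let the beads be $B_{i,j}$ and $B_{i',j'}$. Suppose first that $i=i'$ and $j<j'$. The point of their slit with $u=jD+w+1$ lies in $G$, outside $K$, and in no branch.

Now suppose that $i<i'$. The set $G$ contains a horizontal unit segment in the convex hull of each bead, and hence the parallelogram spanned by these segments. The parallelogram meets the slit $y=iD+3w$ in a closed unit segment, which contains a point $z\in X$. This slit is at most a fraction $3w/D$ of the way from the first bead to the second. Hence
$$|u(z)-jD|\le w+\frac{3w}{D}\,|j'-j|\,D\le w+3hw<\frac D2 .$$
So $z$ lies in no curtain, and therefore $z\notin K$. By (1), a branch $S_{a,b}$ through $z$ has $b+(a-1)i=j$, so it contains $B_{i,j}$. □

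**Theorem 3.2** *Let $k$ be sufficiently large, $k\le s\le k^2$, $n\ge k^2s$ and $c\ge1$. Then*
$$Q_s(\mathbf C)=\Omega\left(\min\left\{\frac{ck}{L^2},\ \frac{k^3}{sL^4}\right\}\right),$$
*with an absolute implied constant, in each of the following cases:*

*(a) $\mathbf C=$ U-$k$-$RECT_n(\Theta_c)$ and $L=\log(2s/k)$;*

*(b) $\mathbf C=TREE_{n,k}(\Theta_c)$ and $L=\log k$.*

*If $c\ge k$, or if all orientations are allowed, the bound is $\Omega(k^3/(sL^4))$.*

**Proof.** Put $\lambda=12+2\ln(s/k)$ in case (a) and $\lambda=12+2\ln k$ in case (b). In both cases $\lambda=\Theta(L)$. Set
$$h=\left\lfloor\frac{k}{30\lambda}\right\rfloor,\qquad m=\left\lceil\frac{2s}{h}\right\rceil,\qquad r=\min\left\{c-1,\left\lfloor\frac hm\right\rfloor\right\},\qquad w=s.$$
For large $k$ we have $h\ge k/(60\lambda)\ge8$ and $2s\le mh\le3s$. Hence $r+1\ge\min\{c,h^2/(3s)\}$, and it is enough to prove
$$Q_s(\mathbf C)=\Omega\big((r+1)h/\lambda\big). \tag{2}$$

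If $r<2\lambda$, then $(r+1)h/\lambda\le3h\le k$, and (2) follows from Proposition 2.1. So assume $r\ge2\lambda$. The parameters then meet the requirements of the construction above.

*Choose* each branch independently with probability $p=\lambda/r\le1/2$. Let the target $C$ consist of $K$ and the grid points of the chosen branches.

**Lemma 3.3** *With probability at least $3/4$, $C\in\mathbf C$.*

**Proof.** Call a bead *bare* if no chosen branch contains it. By Lemma 3.1(1), a bead is bare with probability $(1-p)^r\le e^{-\lambda}$. The expected number of chosen branches is $2\lambda h$. By two applications of Markov's inequality, with probability at least $3/4$ there are at most $16\lambda h$ chosen branches and at most $8mhe^{-\lambda}$ bare beads.

In case (a),
$$m\le180\lambda\,s/k\le e^6e^{\lambda/2}\,s/k=e^\lambda,$$
so at most $8h$ beads are bare. Cover each of them by the axis-parallel square of side $2w$ with the same center. The other grid points of this square lie in bars.

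In case (b), $8mhe^{-\lambda}\le24e^{-12}<1$. No bead is bare, so $C$ is a union of bars, curtains and branches, and is a slanted tree.

In both cases $C$ is a union of at most $(2m+3)+16\lambda h+8h\le30\lambda h\le k$ rectangles with orientations in $\Theta_c$. □

**Lemma 3.4** *Let $q=\lfloor rh/(16\lambda)\rfloor$. The environment can answer truthfully for $C$ so that, for every learner with hypotheses in U-$s$-$CONV_n$, with probability at least $3/4$ no equivalence query among the first $q$ queries is answered "yes".*

**Proof.** The environment *inspects* a branch, to see whether it was chosen, only when the rules below require this. It *gives up* as soon as it has found at least $h/2$ chosen branches. After that it answers in any truthful way.

Consider a membership query. If the point is in $K$ or in no branch, the answer is fixed in advance. Otherwise, by Lemma 3.1(2), inspecting one branch gives the answer.

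Consider an equivalence query $H=X\cap(G_1\cup\dots\cup G_s)$, with each $G_l$ convex. If $H$ misses a point of a bead, the environment returns this point as a PCE. Suppose that $H$ contains all beads.

Call a bead *open* if it is contained in no branch found so far to be chosen. Fewer than $h/2$ such branches have been found, so more than $mh/2\ge s$ beads are open. Each bead has $2w+1>s$ points, so some $G_l$ contains two of its points. Two open beads must have the same $G_l$. Lemma 3.1(3) now gives a point $z\in H-K$.

If $z$ lies in no branch, it is an NCE. Otherwise it lies in exactly one branch. This branch contains an open bead, so it has not yet been found to be chosen. The environment inspects it, unless it has done so before. If the branch was not chosen, $z$ is an NCE. If it was chosen, the environment updates the set of open beads and repeats the procedure with the same $H$. It continues until it has an NCE or gives up.

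Thus no equivalence query is answered "yes" before the environment gives up. Also, finding an unchosen branch always ends the current query.

List the outcomes of the inspections in order, counting each branch once. The next branch to be inspected depends only on earlier outcomes. The list is therefore an initial part of a sequence of independent trials with success probability $p$. If the environment gives up within $q$ queries, then at least $h/2$ successes precede the $q$-th failure. The expected number of such successes is
$$\frac{qp}{1-p}\le2qp\le\frac h8 .$$
By Markov's inequality, the environment gives up within $q$ queries with probability at most $1/4$. □

Suppose that a learner identifies every member of $\mathbf C$ with fewer than $q$ queries. Since $k\le s$, it can finish with an equivalence query for the target, and so receive "yes" within $q$ queries. But with probability at least $1/2$ the events of Lemmas 3.3 and 3.4 both occur, a contradiction. Hence $Q_s(\mathbf C)\ge q$.

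Finally, $rh/(16\lambda)\ge h/8\ge1$, so $q\ge rh/(32\lambda)$. This proves (2) and Theorem 3.2. □

**Remark.** The construction uses no degenerate rectangles. Every side of every rectangle has length at least $1$, since a branch has width $2w/\sqrt{1+a^2}$ and $a\le w$.

## 4 An Algorithm that Nearly Meets the Lower Bound

The learner keeps a weight for every possible piece of the target. Its hypothesis should contain the points covered by much weight and avoid the points covered by very little. A wider gap between these two thresholds allows a smaller hypothesis, but makes each NCE less informative. The Szemerédi–Trotter exponent governs this exchange.

**Theorem 4.1** *There is a constant $A$ such that the following hold for all $k,n\ge2$, without membership queries.*

*(a) If $Ak\log^2k\le s\le k^2$, then U-$k$-$TRI_n$ and U-$k$-$RECT_n$ can be learned with $O((k^3/s)\log k\log n)$ equivalence queries from U-$s$-$TRI_n$.*

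*(b) If $\Theta$ is a known set of $c$ orientations and $s\ge Ak\log^2k$, then U-$k$-$RECT_n(\Theta)$ can be learned with $O(ck\log k\log n)$ equivalence queries from U-$s$-$RECT_n(\Theta)$.*

**Proof.** A rectangle is a union of two triangles, so in (a) it suffices to treat triangles. Let $\mathbf B=TRI_n$ in case (a) and $\mathbf B=RECT_n(\Theta)$ in case (b). Halfplanes cut at most $n^4$ subsets from $X$, so $|\mathbf B|\le n^{16}$. We use two integer parameters:
$$\text{(a)}\quad \xi=\left\lfloor\frac{s}{A_1\log k}\right\rfloor,\quad \eta=\left\lceil\frac{A_2k^3\log k}{s}\right\rceil;\qquad\qquad \text{(b)}\quad \xi=\lceil A_3k\log k\rceil,\quad \eta=c\xi .$$
The constants $A_1,A_2,A_3$ are fixed in the proof of Lemma 4.5.

Initially every member of $\mathbf B$ has weight $1$. The *depth* of a point is the fraction of the total weight carried by the members that contain it. Each stage consists of three tasks.

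**Task 1: Covering the Deep Points.** Find a union $H$ of at most $s$ members of $\mathbf B$ that contains every point of depth at least $1/(2k)$ and no point of depth less than $1/(2\eta)$.

**Task 2: Testing the Cover.** Ask the equivalence query $H$. Stop if the answer is "yes".

**Task 3: Changing the Weights.** After a PCE, double the weight of every member that contains it. After an NCE, set the weight of every member that contains it to zero.

We first count the stages. Write the target as a union of between $1$ and $k$ members of $\mathbf B$; note that $\emptyset\in\mathbf B$. These members never lose weight, and each PCE doubles the weight of at least one of them.

A PCE multiplies the total weight by at most $1+1/(2k)$, and an NCE multiplies it by at most $1-1/(2\eta)$. After $v_+$ PCEs and $v_-$ NCEs, we therefore have
$$2^{v_+/k}\le n^{16}\exp\left(\frac{v_+}{2k}-\frac{v_-}{2\eta}\right).$$
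Since $\ln2>1/2$, this gives $v_+=O(k\log n)$ and $v_-=O(\eta\log n)$. The query bounds follow.

It remains to show that Task 1 is always possible. For a family of points and a family of regions, let $I$ be the number of pairs consisting of a point and a region containing it. Call the two families *$t$-free* if no $t$ of the regions have $t$ of the points in common.

Fix a vertical line $V$ and one of its sides. A *fan* is the closed convex region between two distinct rays that start at the same point of $V$ and go to that side. In the next two lemmas we are given $M$ points strictly on that side and $N$ fans. We assume that the families are $t$-free, that no three points are collinear, and that no point lies on a boundary line of a fan.

**Lemma 4.2** $I\le4tN+tM+M^2$.

**Proof.** Order the points by slope as seen from a point that moves along $V$. The order changes by at most $M^2/2$ swaps of neighbors, which we perform one at a time. When the moving point is at the apex of a fan, the points of that fan occupy consecutive positions.

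Cut the list of positions at every $2t$-th gap. For one of the $2t$ possible offsets, at most $M^2/(4t)$ swaps take place across cuts. Call the $2t$ positions between consecutive cuts a *block*. A swap across a cut replaces one point in each of at most two blocks.

Divide the history of each block into *periods* with at most $t$ replacements each. All blocks together need at most $M/(2t)+M^2/(2t^2)$ periods. At least $t$ points stay in a block throughout a period. Hence fewer than $t$ fans have their apex visited during that period and contain the whole block at that moment.

A fan with $f$ points contains at least $f/(2t)-2$ whole blocks when its apex is visited. Summing over the fans gives
$$\frac I{2t}-2N\le t\left(\frac M{2t}+\frac{M^2}{2t^2}\right).\qquad\Box$$

**Lemma 4.3** $I=O\big((tMN)^{2/3}+t(M+N)\big)$.

**Proof.** Put $\sigma=M/t$ and $\tau=N/t$. If $\tau<1$, then $I\le tM$. If $\sigma\le C_0\sqrt\tau$, then Lemma 4.2 gives $I=O(t(M+N))$. Otherwise put
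$$g=\max\{1,\tau^{2/3}\sigma^{-1/3}\},\qquad\rho=\sqrt{\sigma/(C_0g)}\ge1 .$$

Apply the cutting lemma to the $2N$ boundary lines. It gives at most $\sigma/g$ triangles, so one of them contains at least $gt$ points. Select $\lceil gt\rceil$ of these points.

A fan whose boundary lines miss the interior of this triangle contains all of the selected points or none. Fewer than $t$ fans contain all of them. The number of fans with a boundary line meeting the interior is at most
$$2N/\rho=2t\tau\sqrt{C_0g/\sigma}\le2\sqrt{C_0}\,tg^2 .$$
By Lemma 4.2, the selected points have $O(t^2g^2)$ incidences in total. So one of them lies in only
$$O(tg)=O\big(t+(tN)^{2/3}M^{-1/3}\big)$$
fans. Delete this point, and repeat until $\sigma\le C_0\sqrt\tau$. Since $\sum_{j\le M}j^{-1/3}=O(M^{2/3})$, the deleted points account for $O(tM+(tMN)^{2/3})$ incidences. The remaining points account for $O(t(M+N))$. □

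Part (b) of the next lemma is the planar case of [CHP, Lemma 2.3], with $\log(2M/t)$ in place of $\log M$. We need this form because $t$ will be very large.

**Lemma 4.4** *Let $M\ge t$ points and $N$ regions be $t$-free, with repetitions allowed in both families.*

*(a) If the regions are triangles, then $I=O\big((tMN)^{2/3}+t(M+N)\log(2M/t)\big)$.*

*(b) If they are rectangles of one orientation, then $I=O\big(t(M+N)\log(2M/t)\big)$.*

**Proof.** In (b), rotate the plane so that the rectangles are axis-parallel. Enlarge every region slightly so that it is nondegenerate, the incidences are unchanged, and no point lies on the line of a side. Small movements of the points now preserve the incidences. We may therefore put the points in general position, also with respect to the lines drawn below.

Let $d=\lceil\log(M/t)\rceil$. Divide a vertical strip containing the points into $2^d$ slabs with at most $t$ points each, using walls that avoid all points and vertices. Make these slabs the leaves of a complete binary tree. Level $i$ of the tree consists of $2^i$ slabs, each with at most $2M/2^i$ points.

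Consider one region. At most three leaf slabs contain a vertex of it, and they contribute at most $3t$ incidences. The other leaf slabs that meet it form at most two runs. Each run is a disjoint union of slabs of the tree, at most two from each level. Assign the region to these slabs. If $N_j$ regions are assigned to the $j$-th slab of a level, then $\sum_jN_j\le4N$.

In case (a), a triangle meets each of its assigned slabs in a trapezoid with two sides on the walls. A diagonal splits this trapezoid into two parts. Within the slab, one part is a fan with apex on the left wall, and the other is a fan with apex on the right wall. The fans of each kind and the points of the slab are $t$-free. By Lemma 4.3 and concavity, level $i$ contributes
$$O\Big((tM/2^i)^{2/3}\sum_jN_j^{2/3}+t(M+N)\Big)=O\Big(2^{-i/3}(tMN)^{2/3}+t(M+N)\Big).$$
Summing over $0\le i\le d$ proves (a).

In case (b), sort the points of a slab by height and split them into groups of $t$, with one remainder. Each full group is contained in fewer than $t$ rectangles. An assigned rectangle contains consecutive points, so at most $2t$ of its points in the slab lie outside the full groups it contains. Each level therefore contributes $O(t(M+N))$, which proves (b). □

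**Lemma 4.5** *For suitable constants $A,A_1,A_2,A_3$, Task 1 can be carried out at every stage.*

**Proof.** Call a point *deep* if its depth is at least $1/(2k)$. If there is no deep point, take $H=\emptyset$. Call a member of $\mathbf B$ *safe* if all its points have depth at least $1/(2\eta)$. We first prove the following claim.

(∗) For every probability distribution $\mu$ on the deep points, some safe member has $\mu$-measure $\Omega(1/\xi)$, with an absolute implied constant.

By continuity we may assume that $\mu$ is rational. The weights are integers. So for a suitable $t$ we can list $M=\xi t$ points with multiplicities proportional to $\mu$, and $N=\eta t$ members of $\mathbf B$ with multiplicities proportional to their weights. Represent each member by a triangle or rectangle in the plane. Every listed point is deep, so
$$I\ge\frac{\xi\eta t^2}{2k}. \tag{3}$$

*Case (a).* If the lists were $t$-free, then (3) and Lemma 4.4(a) would give
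$$\frac1{2k}=O\left(\frac1{(\xi\eta)^{1/3}}+\frac{\log2\xi}{\xi}+\frac{\log2\xi}{\eta}\right).$$
For $A\ge A_1\ge1$, our parameters satisfy
$$\xi\eta\ge\frac{A_2}{2A_1}k^3,\qquad \xi\ge\frac{A}{2A_1}k\log k,\qquad \eta\ge A_2k\log k,\qquad \log2\xi\le3\log k .$$
This is a contradiction once $A$ and $A_2$ are large compared with $A_1$. So some $t$ listed triangles share $t$ listed points.

We may take these triangles to have no grid point on their boundaries. Apply the cutting lemma with $\rho=6$ to their $3t$ side lines. One of the $O(1)$ resulting triangles, say $\Delta$, contains $\Omega(t)$ of the shared points. Thus $\mu(\Delta)=\Omega(1/\xi)$.

At least $t/2$ of the $t$ triangles have no side line that meets the interior of $\Delta$. Each of them has a point of $\Delta$ in its interior, and so contains $\Delta$. Every grid point of $\Delta$ therefore has depth at least $(t/2)/N=1/(2\eta)$. So $\Delta\cap X$ is safe.

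*Case (b).* Suppose that, for each orientation, the listed points and the listed rectangles of that orientation were $t$-free. Summing Lemma 4.4(b) over the orientations would give
$$I=O\big(t(cM+N)\log2\xi\big)=O(\eta t^2\log2\xi).$$
This contradicts (3) for large $A_3$. So $t$ listed rectangles of one orientation share $t$ listed points. Their intersection is a safe rectangle of that orientation, with $\mu$-measure at least $1/\xi$. This proves (∗).

By (∗) and the minimax theorem, there is a distribution on the safe members under which every deep point is covered with probability $\Omega(1/\xi)$. Consider the set system whose ground set consists of the safe members, and which has one set for each deep point, namely the members containing that point. Its VC-dimension is bounded, because the sides of $v$ triangles or rectangles divide the plane into $O(v^2)$ faces.

The $\varepsilon$-net theorem now gives $O(\xi\log2\xi)$ safe members that cover all deep points, with an absolute implied constant. In case (a) this number is at most $s$ when $A_1$ is large. In case (b) it is $O(k\log^2k)$. We fix $A_1$ and $A_3$ first, and then take $A_2$ and $A$ sufficiently large. □

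This completes the proof of Theorem 4.1. □

Theorems 3.2 and 4.1 together give the following.

**Corollary 4.6** *Let $k$ be sufficiently large, $Ak\log^2k\le s\le k^2$ and $k^2s\le n\le k^{O(1)}$. Up to factors polynomial in $\log k$,*
$$Q_s(\text{U-}k\text{-}RECT_n)\ \text{ is }\ \frac{k^3}{s},\qquad\text{and}\qquad \max_{|\Theta|=c}Q_s(\text{U-}k\text{-}RECT_n(\Theta))\ \text{ is }\ k\cdot\min\Big\{c,\frac{k^2}{s}\Big\}.$$
*The same estimates hold for slanted trees, and they hold whether or not membership queries are allowed.*

## 5 Concluding Remarks

In the range of Corollary 4.6, the number of queries and the hypothesis size can both be nearly linear in $k$ when there are polylogarithmically many known orientations. For the orientations $\Theta_c$, the number of queries grows in proportion to $c$, up to logarithmic factors, until its product with the hypothesis size reaches about $k^3$. Knowing a trunk, which is the basis of the method of [CH], saves at most polylogarithmic factors here.

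Three questions remain. First, our lower bound does not grow with $n$, while our upper bound has a factor $\log n$. We do not know whether $k^3/s+k\log n$ queries, times a power of $\log k$, suffice. Second, our algorithm keeps $n^{O(1)}$ weights explicitly, and we have not shown that the trade-off can be attained in time polynomial in $k$ and $\log n$. Third, it would be interesting to find the corresponding trade-off for unions of polytopes in dimension three and higher.

## References

[A] D. Angluin, "Negative results for equivalence queries", *Machine Learning*, 5, 1990.

[BBK] S. Ben-David, N. Bshouty, E. Kushilevitz, "A composition theorem for learning algorithms with applications to geometric concept classes", ECCC Report TR96-059, 1996.

[BEHW] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth, "Learnability and the Vapnik-Chervonenkis dimension", *J. ACM*, 36, 1989.

[BG] H. Brönnimann, M. Goodrich, "Almost optimal set covers in finite VC-dimension", *Discrete Comput. Geom.*, 14, 1995.

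[BB] N. Bshouty, L. Burroughs, "On the proper learning of axis-parallel concepts", *J. Machine Learning Research*, 4, 2003.

[BGGM] N. Bshouty, P. Goldberg, S. Goldman, H. D. Mathias, "Exact learning of discretized geometric concepts", *SIAM J. Comput.*, 28, 1998.

[CHP] T. Chan, S. Har-Peled, "On the number of incidences when avoiding an induced biclique in geometric settings", *Proc. SODA*, 2023; arXiv:2112.14829.

[CF] B. Chazelle, J. Friedman, "A deterministic view of random sampling and its use in geometry", *Combinatorica*, 10, 1990.

[CH] Z. Chen, S. Homer, "Learning unions of rectangles with queries", Technical report, Boston University, 1993.

[E] G. Elekes, "Sums versus products in number theory, algebra and Erdős geometry", in *Paul Erdős and his Mathematics II*, 2002.

[HW] D. Haussler, E. Welzl, "ε-nets and simplex range queries", *Discrete Comput. Geom.*, 2, 1987.

[HR] L. Hellerstein, V. Raghavan, "Exact learning of DNF formulas using DNF hypotheses", *J. Comput. System Sci.*, 70, 2005.

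[L] N. Littlestone, "Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm", *Machine Learning*, 2, 1988.

[MT] W. Maass, G. Turán, "Algorithms and lower bounds for on-line learning of geometrical concepts", *Machine Learning*, 14, 1994.

[MW] W. Maass, M. Warmuth, "Efficient learning with virtual threshold gates", *Proc. ICML*, 1995.

[ST] E. Szemerédi, W. Trotter, "Extremal problems in discrete geometry", *Combinatorica*, 3, 1983.
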